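# Exact Learning of Linear Causal Graphs from Sparse Root Causes in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the learning of a weighted directed acyclic graph on $d$ nodes when the data are driven by sparse root causes: in each sample, a node receives a nonzero exogenous input with probability $p$. The existing recovery guarantee for this model uses exponentially many samples and comes with no efficient algorithm. For independent inputs and any $p=o(1)$, we prove that exact recovery has a sharp threshold at $\max\{d,(\log d)/p\}$ samples, and that a sequence of linear programs attains it. We then remove independence. With $\tilde O(d+1/p)$ samples, a polynomial-time algorithm recovers the graph when the inputs depend on hidden confounders and on upstream variables, even if most inputs are nonzero. If the nonzero values are adversarial, recovery is possible for every $p<1/2$ and impossible for $p\ge 1/2$. None of these results restricts the degrees, the edge weights or the condition number, and none assumes faithfulness.

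## 1. Introduction

Linear structural equation models are a basic tool of causal inference. Each variable is a linear combination of its parents in a directed acyclic graph (DAG), plus an exogenous input. The graph is identifiable from observational data when the inputs are independent and non-Gaussian [1], and it can then be built by repeatedly finding a source node [2]. Finite-sample guarantees are available under several noise models [3], [4]. They depend on the smallest edge weight and on moments of the data, and they recover the weights only approximately.

Misiakos, Wendler and Püschel [5] proposed a model in which the inputs are sparse. Each sample is the propagated effect of a few events, called root causes, such as discharges of a pollutant into a river network. They proved that, in the absence of dense noise, the true DAG minimizes the number of root causes needed to explain the data. Their theorem requires a number of samples exponential in the number $d$ of nodes. Their algorithm, an $\ell_1$ relaxation with a nonconvex acyclicity constraint, works well empirically but has no recovery guarantee. A later extension to time series establishes consistency [6]. This leaves open how many samples exact recovery requires, and whether that number suffices in polynomial time.

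Partial answers follow from viewing the problem as dictionary learning. Let $p$ be the probability that an input is nonzero. If $2/d\le p\lesssim d^{-1/2}$ and the values are independent, symmetric and sub-Gaussian, then $O(d\log d)$ samples suffice [7]–[9]. For constant $p$, the guarantees known to us need at least order $d^2$ samples [10], [11]. For the related problem of finding one sparse vector in a random subspace, about $p^2d^2$ samples are conjectured to be necessary for efficient algorithms [12]. We show that acyclicity removes this quadratic cost.

Our algorithm is built on robust regression. Convex losses tolerate a majority of corrupted responses when the corruptions are oblivious and the design is well spread [13]. Balancing the clean and corrupted terms of the optimality condition also gives exact recovery for dynamical systems with dependent disturbances [14]. For arbitrary designs in dimension $q$ and a minority of corruptions, Diakonikolas, Park and Tzamos [15] rescale the samples before minimizing the $\ell_1$ loss and use $\tilde O(q^3)$ samples. We need a nearly linear bound. We also need to recognize a successful regression without knowing the causal order.

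**Contributions:** We analyze an algorithm that discovers the graph layer by layer and accepts a node only when its regression residual passes a test.

**i)** For independent root causes and $p=o(1)$, we determine the sample complexity, including its leading constant. Recovery is impossible below $(1-\varepsilon)\max\{d,(\log d)/p\}$ samples, and the algorithm succeeds above $(1+\varepsilon)$ times the same maximum.

**ii)** We allow both the occurrence and the value of a root cause to depend on hidden variables and on the node's ancestors. It suffices that each node is active with conditional probability at least $p$, that zero is a conditional quantile with margin $\gamma$, and that the nonzero values have no atoms. Then $\tilde O(\gamma^{-2}(d+1/p))$ samples are enough. This covers the model of [5] for every $p<1$.

**iii)** When the occurrences are independent and the values are arbitrary, the same bound holds for $p\le 1/2-\gamma$. The constant $1/2$ is optimal. As by-products, we reduce the exponential bound of [5] and the cubic bound of [15] for linear regression to nearly linear ones.

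Sections 2 and 3 give the preliminaries and the algorithm. Sections 4 and 5 treat independent and dependent root causes, and Section 6 works through an example. All proofs are in the Appendix.

## 2. Notation and Preliminaries

We write $[d]=\{1,\dots,d\}$, and $\|v\|_0$ is the number of nonzero entries of $v$. For a matrix $Z$, its $j$-th column is $Z_j$, its columns indexed by $S$ form $Z_S$, and $\|Z\|$ is its spectral norm. The vectors $e_i$ are the standard basis, and $\mathbf 1$ is the all-ones vector. Logarithms are natural. An event holds with high probability (w.h.p.) if its probability tends to one as $d\to\infty$.

Besides Chernoff bounds, we use four known results.

**Lemma 1 (Base packing [16]).** A list of vectors in $\mathbb R^q$ contains $K$ disjoint bases if and only if, for every $s$, every subspace of codimension $s$ omits at least $Ks$ of them. This can be decided in polynomial time.

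**Lemma 2 (Symmetrization and contraction [17, Ch. 4 and 6]).** Let $\phi_1,\dots,\phi_n$ be independent random $1$-Lipschitz functions with $\phi_t(0)=0$. Let $\sigma_t$ be independent uniform signs and let $\mathcal Z\subset\mathbb R^n$ be bounded. For every $\lambda>0$,
$$\mathbb E\exp\Big(\lambda\sup_{z\in\mathcal Z}\Big|\sum_t\big(\phi_t(z_t)-\mathbb E\phi_t(z_t)\big)\Big|\Big)\le \mathbb E\exp\Big(4\lambda\sup_{z\in\mathcal Z}\Big|\sum_t\sigma_tz_t\Big|\Big).$$

**Lemma 3 (Densities of sums [18]).** If the $\xi_i$ are independent with densities at most $M$ and $v\neq0$, then $\sum_iv_i\xi_i$ has density at most $\sqrt2M/\|v\|_2$.

**Lemma 4 (Spectral norm [19, Cor. 3.12 and Rem. 3.13]).** Let $Z\in\mathbb R^{n\times d}$, with $d\le n$, have independent centered entries of magnitude at most $2$ and variance at most $p$. For a universal constant $L$ and all $t>0$,
$$\mathbb P(\|Z\|>L\sqrt{np}+t)\le 2ne^{-t^2/L}.$$

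## 3. Problem Formulation

Let $d\ge2$, and let $B\in\mathbb R^{d\times d}$ be the weight matrix of a DAG, with an edge $i\to j$ whenever $B_{ij}\ne0$. A random vector $c$ of root causes generates an observation $x$ through
$$x_j=\sum_{i}B_{ij}x_i+c_j,\qquad j\in[d].$$
Node $j$ is *active* if $c_j\ne0$. We observe $n$ independent copies of $x$ as the rows of $X\in\mathbb R^{n\times d}$. The corresponding root causes $c^1,\dots,c^n$ are the rows of
$$C=X(I-B).$$
The goal is to recover $B$ exactly from $X$.

A set of nodes is *ancestral* if it contains the parents of all its members. Let $\mathcal F_j$ be the $\sigma$-field generated by those $c_i$ for which $i\neq j$ and $i$ is not a descendant of $j$. If $S$ is ancestral and $j\notin S$, then $x_S$ is $\mathcal F_j$-measurable.

For $\tau\in(0,1)$, let $\rho_\tau(z)=\tau\max(z,0)+(1-\tau)\max(-z,0)$ be the quantile loss [20]. Given a set $S$, a node $k\notin S$ and weights $w_t\ge0$, consider the linear program
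$$\min_{b\in\mathbb R^d:\ \mathrm{supp}(b)\subseteq S}\ \sum_{t=1}^n w_t\,\rho_\tau\big((X_k-Xb)_t\big).\tag{QR}$$
With unit weights and $\tau=1/2$, this is $\ell_1$ regression. We judge its residual by one of two tests.

**Definition 1 (Tests).** A vector $r\in\mathbb R^n$ passes the *rank test* if the rows of $X$ indexed by $\{t:r_t=0\}$ have rank $d-1$, and still have rank $d-1$ after any one of them is deleted. It passes the *count test* with parameters $p,\gamma$ if $\|r\|_0<(1+\gamma)np$.

**Algorithm 1.** The inputs are $X$, a finite set $\mathcal T$ of levels, a rule for the weights, and a test. Start from $S=\emptyset$ and repeat the following until $S=[d]$.

1. Compute the weights from $X_S$. Skip this step if $S=\emptyset$, in which case $b=0$ below.
2. For every $k\notin S$ and $\tau\in\mathcal T$, find a minimizer $b$ of (QR). If $X_k-Xb$ passes the test, accept $k$ and set $\hat B_k=b$.
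3. Add all accepted nodes to $S$. If there are none, report failure.

The algorithm solves at most $d^2|\mathcal T|$ linear programs. To state when it succeeds, define the layers $S_0=\emptyset$ and $S_{l+1}=\{j:\text{all parents of }j\text{ lie in }S_l\}$. Let $S(j)$ be the first of these sets that contains all parents of $j$. It is ancestral, does not contain $j$, and does not depend on the data.

**Proposition 1.** Algorithm 1 returns $B$ if the following conditions hold.

- (a) No vector $Cv$ with $\|v\|_0\ge2$ passes the test.
- (b) Every column $C_j$ passes the test.
- (c) For every $j$, there is $\tau\in\mathcal T$ for which $B_j$ is the unique solution of (QR) with $k=j$ and $S=S(j)$.

Under (a) alone, every accepted column is correct.

Nothing is required of the regressions in which a parent is missing, because the test rejects them. For the rank test, condition (a) holds whenever exact cancellations are unlikely.

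**Assumption 1.** For every $j$, almost surely, the conditional law of $c_j$ given $\mathcal F_j$ puts mass at most $\kappa$ on each nonzero value.

**Lemma 5.** Under Assumption 1, the rank test satisfies condition (a) with probability at least $1-d^2(n+1)^d\kappa$.

For continuous values we have $\kappa=0$. The algorithm then almost surely never returns a wrong graph, whatever the sample size. We allow $\kappa>0$ in order to cover data of finite bit length.

## 4. Independent Root Causes

**Definition 2 (Bernoulli model).** The entries of $C$ are $C_{ti}=\chi_{ti}\xi_{ti}$, where all variables are independent, $\chi_{ti}\sim\mathrm{Bernoulli}(p)$, and the $\xi_{ti}$ have a common density that is supported in $[-1,1]$ and bounded by a constant $M$.

The values need not be centered. Uniform values on $[0,1]$ give the noise-free model of [5]. We begin with a lower bound.

**Proposition 2.** In the Bernoulli model, for every estimator there is a weighted DAG that it recovers with probability at most
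$$\min\Big\{\mathbb P\big(\mathrm{Bin}(n,1-p)\ge d-1\big),\ \big(1-(1-p)^n\big)^{d-1}\Big\}.$$

The first term says that a node with $d-1$ parents must be inactive in $d-1$ samples. The second says that every parent must be active at least once. For sparse root causes, these are asymptotically the only obstructions, even for efficient algorithms.

**Theorem 1.** Fix $\varepsilon\in(0,1)$, let $p=p(d)\to0$, and put
$$n^*=\max\Big\{d,\ \frac{\log d}{p}\Big\}.$$
The following hold in the Bernoulli model.

1. If $n\le(1-\varepsilon)n^*$, the worst-case success probability of every estimator tends to zero.
2. If $n\ge(1+\varepsilon)n^*$, then Algorithm 1 with unit weights, $\mathcal T=\{1/2\}$ and the rank test returns $B$ w.h.p.

This version of the algorithm has no tuning parameters. The event on which it succeeds depends only on $C$, so the guarantee holds simultaneously for all weighted DAGs. When $(\log d)/d\le p=o(1)$, even a complete DAG is recovered from a data matrix that is almost square.

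## 5. Dependent Root Causes

We now drop independence across nodes, boundedness of the values, and the requirement that $p$ be small.

**Assumption 2.** There are $p,\gamma>0$ and unknown numbers $\tau_1,\dots,\tau_d$ such that, for every $j$, almost surely,
$$\mathbb P(c_j\ne0\mid\mathcal F_j)\ge p,\qquad \mathbb P(c_j<0\mid\mathcal F_j)\le\tau_j-\gamma,\qquad \mathbb P(c_j>0\mid\mathcal F_j)\le1-\tau_j-\gamma.$$

In particular, $\mathbb P(c_j=0\mid\mathcal F_j)\ge2\gamma$. The Bernoulli model satisfies the assumption with $\gamma=(1-p)/2$.

More generally, let $c_j$ be a function of a shared hidden variable, the ancestors of $j$, and private randomness. It is then enough that the inequalities hold for each value of the first two arguments. For example, a root cause may be an unrecorded intervention that overwrites $x_j$ with a continuous random value, with probability between $p$ and $1/2-\gamma$.

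Without moment assumptions, a few samples can dominate an unweighted regression. We therefore reweight them, following the rescaling approach of [15] and the leverage reduction idea of [21].

**Definition 3 ($K$-balanced weights).** Given $a_1,\dots,a_n\in\mathbb R^q$, report failure unless they contain $K$ disjoint bases. Otherwise, start from $\lambda_t=1$ and write
$$H=\sum_t\lambda_ta_ta_t^\top,\qquad \ell_t=\lambda_ta_t^\top H^{-1}a_t.$$
While some $\ell_t$ exceeds $4/K$, halve the corresponding $\lambda_t$ and recompute. Finally, choose any $w_t\in[\sqrt{\lambda_t\ell_t},\,2\sqrt{\lambda_t\ell_t}]$.

**Lemma 6.** This procedure terminates. On rational input, it runs in polynomial time.

**Theorem 2.** Let $a_1,\dots,a_n\in\mathbb R^q$ be fixed vectors that contain $K$ disjoint bases, and let $w$ be $K$-balanced weights. Let $y_t=\langle a_t,b\rangle+\epsilon_t$, where the $\epsilon_t$ are independent and satisfy $\mathbb P(\epsilon_t<0)\le\tau-\gamma$ and $\mathbb P(\epsilon_t>0)\le1-\tau-\gamma$. With probability at least $1-2n\exp(-\gamma^2K/512)$, the vector $b$ is the unique minimizer of
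$$b'\mapsto\sum_tw_t\,\rho_\tau(y_t-\langle a_t,b'\rangle).$$

The hypothesis on the design is purely combinatorial. For covariates in general position, $O(q\gamma^{-2}\log(q/(\gamma\delta)))$ samples give exact recovery with probability $1-\delta$. Under Massart noise of rate $1/2-\gamma$, this improves the $\tilde O(q^3\gamma^{-2})$ bound of [15].

For the rest of this section, fix $\delta\in(0,1)$. We run Algorithm 1 with $\mathcal T=\gamma\mathbb Z\cap(0,1)$ and with $K$-balanced weights for the rows of $X_S$, where $K=\lceil2048\gamma^{-2}\log(8dn/\delta)\rceil$. We assume that
$$n\ge L_0\,\gamma^{-2}\Big(d+\frac1p\Big)\log\frac{dn}{\delta}\tag{1}$$
for a sufficiently large universal constant $L_0$. On rational data, the running time is polynomial in the input length.

**Theorem 3.** Suppose that (1) and Assumption 2 hold, and that Assumption 1 holds with $\kappa\le\delta/(4d^2(n+1)^d)$. Then Algorithm 1 with the rank test returns $B$ with probability at least $1-\delta$.

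For constant $\gamma$, Proposition 2 shows that (1) is optimal up to its logarithm. In particular, $O(d\log d)$ samples suffice when each node is active in $99\%$ of them.

Assumption 1 excludes an adversary who uses one root cause to cancel another. Such an adversary can be tolerated if it does not control which nodes are active.

**Assumption 3.** For every $j$, $\mathbb P(c_j\ne0\mid\mathcal F_j)=p$ almost surely. The nonzero values are otherwise arbitrary.

**Theorem 4.** Suppose that (1) and Assumption 3 hold with $0<p\le1/2-\gamma$. Then Algorithm 1 with the count test returns $B$ with probability at least $1-\delta$.

**Proposition 3.** For every $p\in[1/2,1)$, there are two models with different graphs that satisfy Assumption 3 and generate the same distribution of $x$.

The proof of Theorem 4 also applies to the estimator analyzed in [5].

**Corollary 1.** Suppose that (1) holds. Assume either the setting of Theorem 4 or the Bernoulli model with $p\le1-2\gamma$. With probability at least $1-\delta$, the matrix $B$ is the unique minimizer of $\|X(I-A)\|_0$ over all weighted DAGs $A$.

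## 6. Illustrative Example

Consider the model
$$x_1=c_1,\qquad x_2=x_1+c_2,\qquad x_3=x_2-x_1+c_3,$$
with independent continuous root causes that are active with probabilities $0.8$, $0.1$ and $0.1$. The two paths from node 1 to node 3 cancel, so $x_3=c_2+c_3$ and the model is unfaithful. The variable $x_3$ is nonzero with probability $0.19$ and is the sparsest of the three. Choosing the sparsest variable as a source would therefore pick the sink.

The rank test avoids this error. Almost surely, the samples with $x_3=0$ have $c_2=c_3=0$, so they span at most a line. The same holds for the samples with $x_2=0$. Only the samples with $x_1=0$ can span a plane. With enough samples, the algorithm accepts nodes 1, 2 and 3 in successive rounds and recovers all three edges.

## 7. Discussion and Conclusion

We showed that every weighted DAG can be learned exactly from sparse root causes in polynomial time. For independent root causes with $p=o(1)$, the sample size is optimal including its constant. For dependent root causes with a constant margin, it is optimal up to a logarithm.

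Three questions remain. First, like the recovery theorem of [5], our results concern data without dense noise, and the tests rely on exact zeros. Second, we do not know whether the logarithm multiplying $d$ in (1) can be removed efficiently. Third, Proposition 2 forces only a factor $\gamma^{-1}$, whereas (1) has $\gamma^{-2}$. Statistical query lower bounds for a related regression problem [22] suggest that this last gap may be computational.

## Appendix

### A. Proofs for Results in Main Part

Throughout, the nodes are numbered in a topological order. Thus $c_1,\dots,c_{j-1}$ are $\mathcal F_j$-measurable.

#### 1) Proof of Proposition 1

Suppose that $S$ is ancestral, $k\notin S$ and $\mathrm{supp}(b)\subseteq S$. Then
$$X_k-Xb=Cv,\qquad v=(I-B)^{-1}(e_k-b).$$
The entries of $(I-B)^{-1}$ are sums of weights of directed paths. There is no cycle through $k$ and no path from $k$ into $S$, so $v_k=1$.

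If the residual passes the test, then (a) gives $v=e_k$, which means $b=B_k$. The accepted column is therefore correct, all parents of $k$ lie in $S$, and the enlarged set is again ancestral.

If $S=S_l$, this shows that only nodes of $S_{l+1}\setminus S_l$ can be accepted. By (b) and (c), all of them are. Induction on $l$ completes the proof. ∎

#### 2) Proof of Lemma 5

For a fixed $u\in\mathbb R^d$, we claim that
$$\mathbb P\big(\langle u,c\rangle=0\text{ and }u_ic_i\ne0\text{ for some }i\big)\le d\kappa.\tag{2}$$
Indeed, if $l$ is the last index with $u_lc_l\ne0$, then $c_l=-\sum_{i<l}u_ic_i/u_l\ne0$. For each $l$, this equality has probability at most $\kappa$.

Let $W$ be a fixed subspace. Applying (2) to a basis of $W^\perp$ gives
$$\mathbb P\big(c\in W,\text{ and }c_i\ne0\text{ for some }i\text{ with }e_i\notin W\big)\le d^2\kappa.$$
By independence of the samples, we may apply this to each $c^t$ and each $W$ spanned by at most $d-1$ other rows of $C$. There are at most $(n+1)^d$ such pairs. Assume that none of these events occurs.

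Let $v\ne0$ and suppose that $Cv$ passes the rank test. Corresponding sets of rows of $X$ and $C$ have equal rank. Hence the rows $c^t$ orthogonal to $v$ span $W=v^\perp$, and for each of them $W$ is spanned by $d-1$ of the others. Each is therefore supported on $\{i:e_i\in W\}=\{i:v_i=0\}$. Since these rows have rank $d-1$, we get $\|v\|_0=1$. ∎

#### 3) Proof of Proposition 2

Let nodes $1,\dots,d-1$ be sources, and let node $d$ have incoming weights $b\sim N(0,I_{d-1})$. Reveal to the estimator the samples in which node $d$ is inactive.

Given $C_{[d-1]}$ and those samples, $b$ is Gaussian on an affine subspace. The remaining values of $x_d$ have a conditional density given $b$. By Bayes' rule, the posterior of $b$ is absolutely continuous with respect to this Gaussian law. It has no atom unless the subspace is a single point.

The subspace is a point only if node $d$ is inactive in at least $d-1$ samples and no column of $C_{[d-1]}$ vanishes. This bounds the success probability averaged over $b$, and hence the success probability for some $b$. ∎

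#### 4) Proof of Theorem 1

For part 1, either $n\le(1-\varepsilon)d$ or $(1-p)^n\ge d^{-(1-\varepsilon)(1+o(1))}$. In both cases, the bound of Proposition 2 tends to zero.

For part 2, put $D=np$. Then $D\ge(1+\varepsilon)\log d$ and $d\le(1-\varepsilon/2)n$. Let $R_i=\{t:\chi_{ti}=1\}$ and $\bar C=C-\mathbb EC$. Constants in this proof depend only on $\varepsilon$ and $M$.

*Step 1: Upper bounds.* W.h.p., for all $i\ne j$,
$$|R_i|\le8D,\qquad |R_i\cap R_j|\le\beta D,\qquad\text{where }\beta=\big(\log(1/p)\big)^{-1/2}\to0.\tag{3}$$
Indeed, for large $d$ the individual failure probabilities are at most $2^{-8D}$ and $(ep/\beta)^{\beta D}\le e^{-3D}$.

If $p>1/d$, then $n\le dD\le e^{2D}$. In that case Lemma 4 gives $\|\bar C\|\le L_1\sqrt D$ w.h.p., for a constant $L_1\ge8$.

Define a norm on $\mathbb R^d$ and a seminorm on $\mathbb R^n$ by
$$\|v\|_\sharp=\min_{v=a+b}\Big(\|a\|_1+\frac{\|b\|_2}{\sqrt p}\Big),\qquad \|y\|_\flat=\min_{s\in\mathbb R}\|y-s\mathbf 1\|_1.$$
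If $p\le1/d$, we can and do take $b=0$, so no bound on $\|\bar C\|$ is needed. For an optimal decomposition, $(\mathbb EC)b$ is a multiple of $\mathbf 1$. Since $\sqrt{nD}=D/\sqrt p$, we obtain
$$\|Cv\|_\flat\le\|Ca+\bar Cb\|_1\le L_1D\|v\|_\sharp.\tag{4}$$
The main step is the reverse inequality, which is proved in Appendix B.

**Lemma 7.** There is a constant $\alpha>0$ such that, w.h.p., $\|Cv\|_\flat\ge\alpha D\|v\|_\sharp$ for all $v\in\mathbb R^d$.

*Step 2: The active rows of one node carry little mass.* Assume these events. Let $v\ne0$ satisfy $v_j=0$, and let $R=R_j\cup\{t\}$ for any $t$, so that $|R|\le9D$. Take an optimal decomposition $v=a+b$, which has $a_j=b_j=0$. Write $Cv=y+s\mathbf 1$ with $y=Ca+\bar Cb$. By (3) and the Cauchy–Schwarz inequality,
$$\|y_R\|_1\le(\beta D+1)\|a\|_1+3L_1D\|b\|_2=o(D)\,\|v\|_\sharp.$$
By (4) and Lemma 7, $n|s|\le(1+L_1/\alpha)\|Cv\|_1$. Since $|R|\le9pn$, we conclude that, for large $d$ and uniformly in $j$, $t$ and $v$,
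$$\|(Cv)_R\|_1\le o(1)\,\|Cv\|_1<\tfrac12\|Cv\|_1.\tag{5}$$

*Step 3: The conditions of Proposition 1.* Condition (a) holds almost surely by Lemma 5.

By (5), no nonzero $v$ with $v_j=0$ is orthogonal to all rows of $C$ outside $R_j\cup\{t\}$. Those rows therefore have rank $d-1$, which is (b).

For (c), let $b'\ne B_j$ be supported on $S(j)$. Since $S(j)$ is ancestral, $X(b'-B_j)=Cv$ for a nonzero $v$ supported on $S(j)$. By (5),
$$\|X_j-Xb'\|_1-\|C_j\|_1\ge\|Cv\|_1-2\|(Cv)_{R_j}\|_1>0.\qquad∎$$

#### 5) Proof of Lemma 6

Let $\Phi=\log\det H-\frac1K\sum_t\log\lambda_t$. Let $J_1,\dots,J_K$ index the disjoint bases, and let $\Delta_i\ne0$ be the determinant of the $i$-th basis. Then $\det H\ge\Delta_i^2\prod_{t\in J_i}\lambda_t$. Averaging the logarithms and using $\lambda_t\le1$ gives $\Phi\ge\min_i\log\Delta_i^2$.

Each halving changes $\Phi$ by
$$\log(1-\ell_t/2)+\frac{\log2}{K}\le-\frac1K.$$
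The number of halvings is thus at most $K\big(\log\det\sum_ta_ta_t^\top-\min_i\log\Delta_i^2\big)$. For rational input, this is polynomial in the input length, and so is the bit length of each $\lambda_t$. The nonzero $w_t$ can be chosen as powers of two. ∎

#### 6) Proof of Theorem 2

Discard the indices with $a_t=0$. The directional derivative of $z\mapsto\rho_\tau(\epsilon_t-z)$ at zero is
$$\phi_t(z)=(1\{\epsilon_t\le0\}-\tau)\max(z,0)+(\tau-1\{\epsilon_t<0\})\max(-z,0).$$
These functions are independent, positively homogeneous and $1$-Lipschitz, and they satisfy $\mathbb E\phi_t(z)\ge\gamma|z|$.

For $h\ne0$, put $z_t=w_t\langle a_t,h\rangle$, and note that $z\ne0$. By convexity, moving from $b$ to $b+h$ increases the objective by at least $\sum_t\phi_t(z_t)$. Let $\mathcal Z$ be the set of such vectors $z$ with $\|z\|_1=1$. It suffices to show that
$$Y:=\sup_{z\in\mathcal Z}\Big|\sum_t\big(\phi_t(z_t)-\mathbb E\phi_t(z_t)\big)\Big|<\gamma.$$

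We use the projection argument from $\ell_1$ row sampling [23]. Let $u_t=\sqrt{\lambda_t}H^{-1/2}a_t$. Then $\sum_tu_tu_t^\top=I$ and $\|u_t\|_2^2=\ell_t\le4/K$. With $v=H^{1/2}h$, we have $z_t=\theta_t\|u_t\|_2\langle u_t,v\rangle$ for fixed numbers $\theta_t\in[1,2]$. Consequently,
$$v=\sum_s\frac{z_s}{\theta_s}\frac{u_s}{\|u_s\|_2},\qquad \sum_t\sigma_tz_t=\sum_s\frac{z_s}{\theta_s}G_s,\qquad G_s:=\sum_t\sigma_t\theta_t\|u_t\|_2\Big\langle u_t,\frac{u_s}{\|u_s\|_2}\Big\rangle.$$
It follows that $\sup_{z\in\mathcal Z}|\sum_t\sigma_tz_t|\le\max_s|G_s|$. The squared coefficients of the signs in $G_s$ sum to at most $16/K$. Lemma 2 therefore gives
$$\mathbb Ee^{\lambda Y}\le2n\exp(128\lambda^2/K).$$
Markov's inequality with $\lambda=\gamma K/256$ proves the theorem. ∎

The same proof covers the version of Massart noise in which samples are flagged independently with probability at most $1/2-\gamma$ and the flagged labels are then altered jointly. Take $\tau=1/2$, and use $\phi_t(z)=-|z|/2$ on flagged samples and $\phi_t(z)=|z|/2$ on the others.

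#### 7) Proof of Theorem 3

We use the following lemma, which is proved in Appendix B.

**Lemma 8.** Let $U\in\mathbb R^{n\times q}$, with $q\le d$, have independent rows distributed as $u$. Suppose that $\mathbb P(\langle v,u\rangle\ne0)\ge\pi_s$ whenever $\|v\|_0=s$. Let $\eta\in(0,1)$, and assume that $n\ge2d/\eta$ and $\eta^2n\pi_s\ge128\,s\log(dn/\delta)$ for all $s\in[q]$. With probability at least $1-\delta/(8d)$,
$$\|Uv\|_0\ge(1-\eta)\,n\,\pi_{\|v\|_0}\qquad\text{for all }v\ne0.$$

Put $\mu_s=\min\{sp,1\}$. For $s\le d$, we have
$$1-(1-p)^s\ge\frac{\mu_s}2,\qquad \mu_s\ge\frac{s}{d+1/p}.$$
Our hypotheses also give $\gamma\le1/2$ and $d\kappa\le1/n\le\gamma p/2$. By Lemma 5, condition (a) fails with probability at most $\delta/4$.

*Step 1: Condition (b).* Fix $j$ and a set $I\subseteq[d]\setminus\{j\}$ of size $s$. Let $s'$ of its elements precede $j$, and let $E$ be the event that these are all inactive. Conditioning along the topological order gives $\mathbb P(E)\le(1-p)^{s'}$ and
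$$\mathbb P(c_j=0,\ c_I\ne0)\ge2\gamma\,\mathbb P(E^c)+2\gamma\,\mathbb P(E)\big(1-(1-p)^{s-s'}\big)\ge\gamma\mu_s.$$
By (2), the vector $u=1\{c_j=0\}(c_i)_{i\ne j}$ satisfies the hypothesis of Lemma 8 with $\pi_s=\gamma\mu_s/2$. By (1), the lemma applies with $\eta=1/2$.

Thus every nonzero $v$ with $v_j=0$ has a nonzero inner product with at least two rows of $C$ in which node $j$ is inactive. Hence $C_j$ passes the rank test.

*Step 2: Disjoint bases.* Similarly, $u=c$ satisfies the hypothesis of Lemma 8 with $\pi_s=\mu_s/4$. Taking $\eta=1/2$ and using (1), we obtain
$$\|Cv\|_0\ge\frac{n\|v\|_0}{8(d+1/p)}\ge K\|v\|_0\qquad\text{for all }v.\tag{6}$$
A subspace of $\mathbb R^S$ of codimension $s$ has a normal vector with at least $s$ nonzero entries. By (6), it omits at least $Ks$ rows of $C_S$. Lemma 1 then shows that these rows contain $K$ disjoint bases. For ancestral $S$, the same holds for $X_S$, which equals $C_S$ times an invertible matrix.

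*Step 3: Condition (c).* Fix $j$ with $S(j)\ne\emptyset$ and condition on $X_{S(j)}$. The entries of $C_j$ remain independent. By the tower property, they satisfy the inequalities of Assumption 2.

Since $\tau_j\in[\gamma,1-\gamma]$, some $\tau\in\mathcal T$ lies within $\gamma/2$ of $\tau_j$. Whenever the design contains $K$ disjoint bases, Theorem 2 applies at this level with margin $\gamma/2$. Its failure probability is at most $2n\exp(-\gamma^2K/2048)\le\delta/(4d)$.

We applied Lemma 8 a total of $d+1$ times. The total failure probability is therefore at most $3\delta/4$, and Proposition 1 completes the proof. ∎

#### 8) Proof of Theorem 4

Fix $v$ with $\|v\|_0=s$. Let $z_l$ be the probability that the sum of $v_ic_i$ over the first $l$ elements of $\mathrm{supp}(v)$ vanishes, with $z_0=1$. A zero sum stays zero only if the next node is inactive. A nonzero sum becomes zero only if the next node is active. Hence
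$$z_l\le(1-p)z_{l-1}+p(1-z_{l-1}).$$
Since $p<1/2$, induction gives $2z_s-1\le(1-2p)^s$. We may therefore take
$$\pi_s=\tfrac12\big(1-(1-2p)^s\big)\ge\mu_s/4.$$
By (1), Lemma 8 applies to $C$ with $\eta=\gamma/2$, and it yields (6) again.

For $s\ge2$, we have $\pi_s\ge2p(1-p)\ge(1+2\gamma)p$. Moreover, $(1-\gamma/2)(1+2\gamma)\ge1+\gamma$. Together with a Chernoff bound for each $\|C_j\|_0\sim\mathrm{Bin}(n,p)$, this shows that, with probability at least $1-\delta/2$, both (6) and
$$\max_j\|C_j\|_0<(1+\gamma)np\le\min_{\|v\|_0\ge2}\|Cv\|_0\tag{7}$$
hold. Inequality (7) gives conditions (a) and (b) for the count test.

Assumption 2 holds with $\tau_j=1/2$. Thus condition (c) follows from (6) exactly as in the preceding proof. ∎

#### 9) Proof of Proposition 3

Let $x_1\sim\mathrm{Bernoulli}(p)$. Independently, let $x_2$ take the values $0,1,2$ with probabilities $1-p,\ 1-p,\ 2p-1$. The empty graph with $c=x$ satisfies Assumption 3. So does the graph with $B_{12}=1$, because $c_2=x_2-x_1$ vanishes with probability $1-p$ given either value of $x_1$. ∎

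#### 10) Proof of Corollary 1

In the Bernoulli model, we can take $\pi_s=1-(1-p)^s$, and then $\pi_2=p(2-p)\ge(1+2\gamma)p$. Hence (7) holds with probability at least $1-\delta$ in both settings.

For a weighted DAG $A$, we have $X(I-A)=CV$, where $V=(I-B)^{-1}(I-A)$ is invertible. Choose a permutation $\psi$ with $V_{\psi(j)j}\ne0$ for all $j$. By (7), $\|CV_j\|_0\ge\|C_{\psi(j)}\|_0$, with equality only if $V_j$ is a multiple of $e_{\psi(j)}$. Thus $B$ is a minimizer, and every minimizer has columns $V_j$ of this form.

For such a minimizer, the diagonal of $I-A=(I-B)V$ gives $(I-B)_{j\psi(j)}V_{\psi(j)j}=1$. So either $\psi(j)=j$ or $j\to\psi(j)$ is an edge of $B$. Acyclicity forces $\psi$ to be the identity. Then $V=I$ and $A=B$. ∎

### B. Proofs for Results in Appendix

#### 1) Proof of Lemma 7

We treat very sparse vectors by the expansion argument of [24]. We then enlarge the support twice, separating compressible from incompressible vectors as in [25]. For $I\subseteq[d]$, write $\Gamma(I)=\bigcup_{i\in I}R_i$.

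*Step 1: Very sparse vectors.* Since $\mathbb Ee^{-\lambda|\xi|}\le2M/\lambda$,
$$\mathbb P(\|C_i\|_1\le\alpha_1D)\le\exp\big(-D(1-2M/\lambda-\lambda\alpha_1)\big).$$
With $\lambda=16M/\varepsilon$ and $\alpha_1=\varepsilon/(8\lambda)<1$, this is at most $d^{-1-\varepsilon/2}$. Hence, w.h.p.,
$$|R_i|\ge\|C_i\|_1\ge\alpha_1D\qquad\text{for all }i.\tag{8}$$

Set $\nu=12/\alpha_1$, $\alpha_2=e^{-\nu}/2$ and $m_1=\lceil\alpha_2/p\rceil$. For large $d$, we have $m_1pe^\nu\le1$. If $s\le m_1$ and $N\sim\mathrm{Bin}(s,p)$, then
$$\mathbb Ee^{\nu\max(N-1,0)}\le1+\sum_{k\ge2}\frac{(sp)^ke^{\nu(k-1)}}{k!}\le1+sp.$$
For $|I|=s$, the quantity $\sum_{i\in I}|R_i|-|\Gamma(I)|$ is a sum of $n$ independent copies of $\max(N-1,0)$. It exceeds $\alpha_1Ds/4$ with probability at most $e^{Ds-3Ds}\le d^{-2s}$. By a union bound, w.h.p.,
$$\sum_{i\in I}|R_i|-|\Gamma(I)|\le\frac{\alpha_1D|I|}4\qquad\text{whenever }|I|\le m_1.\tag{9}$$

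Let $\|v\|_0\le m_1$, and order its support by decreasing $|v_i|$. Let $r_i$ count the rows of $R_i$ in which an earlier column is active. In each row, keep the first active term and subtract the magnitudes of the others. Since $|C_{ti}|\le1$, this gives
$$\|Cv\|_1\ge\sum_i|v_i|\big(\|C_i\|_1-2r_i\big).$$
By (9), the first $k$ numbers $r_i$ sum to at most $\alpha_1Dk/4$, for every $k$. Summation by parts then gives $\sum_i|v_i|r_i\le\alpha_1D\|v\|_1/4$.

By (3), $Cv$ has at most $8Dm_1<n/2$ nonzero entries, so $\|Cv\|_\flat=\|Cv\|_1$. Therefore
$$\|Cv\|_\flat\ge\tfrac12\alpha_1D\|v\|_\sharp\qquad\text{whenever }\|v\|_0\le m_1.\tag{10}$$

*Step 2: Covering the rows.* Put
$$m_2=\lceil32/(\varepsilon p)\rceil,\qquad h_1=\alpha_1\alpha_2/2,\qquad h_2=1-\varepsilon/16.$$
W.h.p., for $l=1,2$,
$$|\Gamma(I)|\ge h_ln\qquad\text{whenever }|I|=m_l.\tag{11}$$
For $l=1$, this follows from (8) and (9). For $l=2$, a union bound over $I$ and over the set of uncovered rows bounds the failure probability by $2^d2^n(1-p)^{m_2\varepsilon n/16}\le4^ne^{-2n}$.

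*Step 3: One spread vector.* Let $(m,h)$ be $(m_1,h_1)$ or $(m_2,h_2)$, with $m<d$, and put $g=h(1-\varepsilon/8)$. Condition on an activation pattern $\chi$ that satisfies (11). Let $v_{>m}$ denote $v$ with its $m$ entries of largest magnitude set to zero. Fix a constant $\varrho>0$ and a vector $v$ with $\|v_{>m}\|_2\ge\varrho\sqrt p$.

Set $\theta=\varrho^2p/m$ and $\omega_i=\min\{1,v_i^2/\theta\}$. Then $\sum_i\omega_i\ge m$. Indeed, either $m$ of the $\omega_i$ equal one, or the entries of $v_{>m}$ alone contribute $\|v_{>m}\|_2^2/\theta\ge m$.

The function $f(\omega)=\sum_t\min\{1,\sum_i\chi_{ti}\omega_i\}$ is concave and nondecreasing. The vertices of $\{\omega\in[0,1]^d:\sum_i\omega_i=m\}$ are the indicators of sets $I$ of size $m$, at which $f=|\Gamma(I)|$. Hence $f(\omega)\ge hn$.

With $\zeta=\varepsilon h/16$, it follows that at least $(h-\zeta)n$ rows satisfy $\sum_i\chi_{ti}\omega_i\ge\zeta$. For large $d$, we can select $k+1$ of these rows, where $k=\lceil gn\rceil$. In each of them,
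$$\sum_i\chi_{ti}v_i^2\ge\zeta\theta=\frac{\zeta\varrho^2p^2}{mp}.$$
Since $mp\le33/\varepsilon$, Lemma 3 shows that the selected entries of $Cv$ have densities at most $L_2/p$, for a constant $L_2$ that depends also on $\varrho$. These entries are conditionally independent.

The sum of their absolute deviations from a number $s$ is minimized when $s$ equals one of them. Also, an $\ell_1$ ball of radius $r$ in $\mathbb R^k$ has volume at most $(2er/k)^k$. Thus there is a constant $L_3\ge1$, independent of $\eta$, such that for $0<\eta<1/L_3$,
$$\mathbb P\big(\|Cv\|_\flat\le2L_1\eta D\mid\chi\big)\le(k+1)\Big(\frac{4eL_1L_2\eta D}{pk}\Big)^k\le n(L_3\eta)^{gn}.\tag{12}$$

*Step 4: Enlarging the support.* Suppose that, w.h.p., the inequality of the lemma holds with a constant $\alpha\le L_1$ for all $v$ with $\|v\|_0\le m$. We show that it then holds, with a smaller constant, for $\|v\|_0\le s$. We do this first for $(m,s)=(m_1,\min\{m_2,d\})$ and then for $(m,s)=(m_2,d)$. If $m\ge d$, there is nothing to prove.

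Put $\varrho=\alpha/(4L_1)$, and let $\|v\|_\sharp=1$ and $\|v\|_0\le s$. If $\|v_{>m}\|_2<\varrho\sqrt p$, then $\|v_{>m}\|_\sharp<\varrho$. In that case, (4) gives
$$\|Cv\|_\flat\ge\alpha D(1-\varrho)-L_1D\varrho\ge\alpha D/2.$$

The remaining vectors form a deterministic set. It contains an $\eta$-net of itself in the norm $\|\cdot\|_\sharp$ with at most $\binom ds(3/\eta)^s$ points. If $\|Cv\|_\flat>2L_1\eta D$ on the net, then (4) gives $\|Cv\|_\flat\ge L_1\eta D$ on the whole set. By (12), the probability that (11) holds and some net point fails is at most
$$\binom ds(3/\eta)^s\,n\,(L_3\eta)^{gn}.\tag{13}$$

In the first case, $s=O(n/D)=o(n)$, so $\binom ds(3/\eta)^s=e^{o(n)}$ for fixed $\eta$. Taking $\eta=1/(2L_3)$ makes (13) tend to zero.

In the second case, $s=d\le(1-\varepsilon/2)n$ and $g\ge1-\varepsilon/4$. Then (13) is at most $n(3L_3)^n\eta^{\varepsilon n/4}$, which tends to zero for a sufficiently small constant $\eta$.

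Starting from (10), these two extensions prove the lemma. ∎

#### 2) Proof of Lemma 8

Fix $I\subseteq[q]$ of size $s$ and $J\subseteq[n]$ of size less than $s$. If some vector with support exactly $I$ is orthogonal to the rows in $J$, select one such vector $v_{I,J}$ as a measurable function of those rows.

The other rows are independent of $v_{I,J}$, and there are at least $(1-\eta/2)n$ of them. By a Chernoff bound, the probability that $v_{I,J}$ exists and $\|Uv_{I,J}\|_0<(1-\eta)n\pi_s$ is at most
$$\exp(-\eta^2n\pi_s/16)\le\Big(\frac{\delta}{dn}\Big)^{8s}.$$
There are at most $(2dn)^s$ pairs $(I,J)$ for each $s$. Since $dn\ge8$, the total probability of these events is at most $\delta/(8d)$.

Now let $v$ be any vector with support $I$. The rows orthogonal to $v$, restricted to $I$, span a space of dimension less than $s$. Let $J$ index a basis of this space. Then $v_{I,J}$ exists, and every row orthogonal to $v$ is also orthogonal to $v_{I,J}$. Hence $\|Uv\|_0\ge\|Uv_{I,J}\|_0\ge(1-\eta)n\pi_s$. ∎
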